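# A SHORT PROOF OF THE LIMIT THEOREM FOR DISTRIBUTIONAL OUTCOMES UNDER CONTINUOUS TREATMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Dist-DML estimator targets the Wasserstein barycenter of a distribution-valued outcome at a given level of a continuous treatment. Its main theorem asserts a linear expansion and a Gaussian limit in $L^2([0,1])$. We give a short proof that uses one variance inequality twice and then applies the finite-dimensional central limit theorem. The key step freezes the treatment level inside the outcome, after which covariance convergence, tightness and the Lindeberg condition all follow from dominated convergence. Two counterexamples show that the printed statement needs correction. With second moments, which the original proof already uses, the expansion holds at every interior level. The Gaussian limit holds at almost every level, including every interior point of mean-square continuity, and it can fail elsewhere.

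## 1 INTRODUCTION

Many studies record a whole distribution for each subject, such as the distribution of activity intensity over a week. To measure how a continuous treatment changes such an outcome, Anonymous (n.d.), called the *source paper* below, proposes the cross-fitted Dist-DML estimator. Theorem 1 of that paper says that the estimator is asymptotically linear and, once a bias of order $h^2$ is removed, asymptotically Gaussian.

The original proof splits the error into five terms, subdivides them, bounds cross terms between units, and repeatedly Taylor-expands conditional moments. It leaves two points open. Four of the five terms are shown to be $o_P(1)$, although they enter multiplied by $\sqrt N$. The central limit theorem is then invoked for a Hilbert-valued triangular array without a check of its hypotheses.

The second point affects the statement. **Read literally, the theorem is false, so it cannot be proved verbatim.** It assumes a first moment where its proof needs a second, and its Gaussian limit can fail at exceptional treatment levels even for bounded outcomes. We correct these two defects and make explicit that the level is interior.

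This paper makes three contributions:

- We prove the expansion at every interior level from one algebraic identity and one variance inequality, under weaker smoothness and rate conditions.
- We prove the Gaussian limit at almost every level and identify its covariance. No moment beyond the second and no smoothness of second moments is needed.
- We show by example that neither correction can be omitted.

## 2 RELATED WORK

For scalar outcomes, Colangelo & Lee (2020) prove the corresponding theorem, with the same bias, when the joint density is three times differentiable in the treatment. Klosin (2021) treats a variant through a term-by-term remainder decomposition. Conditioning on the training fold and bounding a conditional mean and variance is the standard argument of double machine learning (Chernozhukov et al., 2018; Kennedy, 2022). Step 1 of our proof is a compact form of it, and we claim no new principle there.

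For distributional outcomes, Lin et al. (2021) develop the binary-treatment theory. Leung et al. (2025) also study Dist-DML, and Bhattacharjee et al. (2025) consider outcomes embedded in a Hilbert space. Our detailed comparison is with the source paper's proof; we have not examined the supplementary proofs of these last two works.

Our treatment of the Gaussian limit combines classical ideas. Devroye (1981) and Greblicki et al. (1984) use Lebesgue differentiation in place of continuity to prove consistency of kernel regression. Colangelo & Lee (2020) model the outcome as a function of treatment, covariates and noise, and we use such a representation as a coupling. Passing to a Hilbert space through projections is standard. Kandelaki & Sazonov (1964) give a general central limit theorem in that setting, which we do not need.

## 3 BACKGROUND

### 3.1 NOTATIONS

The treatment $A$ takes values in an interval $\mathcal A$, and $X$ is a covariate vector. The outcome $\mathcal Y$ is a distribution function on an interval $\mathcal I$, observed through an estimate $\hat{\mathcal Y}$. The units $(X_i,A_i,\mathcal Y_i,\hat{\mathcal Y}_i)$, $i\le N$, are independent, and each $(X_i,A_i,\mathcal Y_i)$ has the law of $(X,A,\mathcal Y)$. Their empirical average is $\mathbb P_N$.

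Let $H=L^2([0,1])$, with norm $\|\cdot\|$. We write $Z=\mathcal Y^{-1}$ and $\hat Z=\hat{\mathcal Y}^{-1}$ for the quantile functions, and $Z(s)=\mathcal Y(s)^{-1}$ for that of the potential outcome at level $s$. Put $m_s(x)=\mathbb E[Z\mid A=s,X=x]$. The conditional density of $A$ is $p(s|x)$, taken to be zero for $s\notin\mathcal A$.

For a function $f$ of the covariates, $\|f\|_2^2=\int\|f(x)\|^2dF_X(x)$, with any training data held fixed. The symbol $\lesssim$ hides constants independent of $N$ and $x$.

### 3.2 CAUSAL ASSUMPTIONS

We keep the source paper's four assumptions: SUTVA, consistency, ignorability, and overlap, $p(s|x)\ge c>0$ for $s\in\mathcal A$. As there, the conditional law of $Z$ given $(A,X)=(s,x)$ is identified with that of $Z(s)$ given $X=x$.

### 3.3 WASSERSTEIN SPACE

On the space $\mathcal W_2(\mathcal I)$ of distributions with finite second moment, the Wasserstein distance is
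$$\mathbb D_2(\lambda_1,\lambda_2)=\|\lambda_1^{-1}-\lambda_2^{-1}\|\tag{1}$$
(Villani, 2003, Theorem 2.18). Unless stated otherwise, we assume
$$\sup_{s\in\mathcal A}\mathbb E\|Z(s)\|^2<\infty.\tag{M}$$
This is automatic when $\mathcal I$ is bounded. The source theorem mentions only $\mathbb E[\|Z\|\mid A,X]$. Its proof, however, uses bounds on $\mathbb E[\|Z\|^2\mid A,X]$ and its derivatives, which is more than (M).

## 4 CAUSAL QUANTITIES

### 4.1 CAUSAL MAP

The causal map $\Delta_a$ is the quantile function of the minimizer of $v\mapsto\mathbb E\,\mathbb D_2(\mathcal Y(a),v)^2$ over $\mathcal W_2(\mathcal I)$. The next identity is known (Lin et al., 2021; Anonymous, n.d.), and Appendix A recalls its proof.

**Proposition 1** *We have $\Delta_a=\mathbb E\,m_a(X)$.*

### 4.2 REGULAR TREATMENT LEVELS

Every probability kernel into a Polish space can be realized as a measurable function of its argument and a uniform random variable (Kallenberg, 2002, Lemma 3.22). So let $\omega$ be uniform on $[0,1]$ and independent of $(A,X)$. Choose a measurable $z$ such that $z(s,x,\omega)$ has the conditional law of $Z$ given $(A,X)=(s,x)$, and put
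$$Z_s=z(s,X,\omega).$$
Then $(X,A,Z_A)$ has the law of $(X,A,Z)$, and $(X,Z_s)$ has the law of $(X,Z(s))$. This construction places no restriction on the model.

**Definition 1** *An interior point $a$ of $\mathcal A$ is regular if, for some such $z$,*
$$\lim_{\delta\downarrow0}\frac1\delta\int_{a-\delta}^{a+\delta}\mathbb E\|Z_s-Z_a\|^2\,ds=0.$$

In particular, every interior point at which $s\mapsto Z_s$ is mean-square continuous is regular. Without any continuity we have the following, proved in Appendix B.

**Proposition 2** *Lebesgue-almost every $a\in\mathcal A$ is regular.*

### 4.3 ESTIMATOR

Let $K$ be a symmetric kernel with $\int K=1$. As in the source paper's calculations, $\int(1+u^2)|K(u)|\,du$ and $\int K^2$ are finite. Put $K_h(v)=K(v/h)/h$.

Split the units, independently of the data, into folds $\mathcal D_k$ of sizes $N_k$. Fit $\hat m_a^k$ and $\hat p^k$ on the units outside $\mathcal D_k$. The Dist-DML estimator is
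$$\hat\Delta_a=\frac1N\sum_k\sum_{i\in\mathcal D_k}\left[\hat m_a^k(X_i)+\frac{K_h(A_i-a)}{\hat p^k(a|X_i)}\{\hat Z_i-\hat m_a^k(X_i)\}\right].$$
With all estimates replaced by their targets, the summand becomes
$$\varphi=m_a(X)+\frac{K_h(A-a)}{p(a|X)}\{Z-m_a(X)\}.$$

## 5 THEORY

Let $\tilde m_a^k$ be the regression fitted from the exact outcomes. Put
$$\rho_m=\max_k\|\tilde m_a^k-m_a\|_2,\qquad \rho_p=\max_k\|\hat p^k(a|\cdot)-p(a|\cdot)\|_2.$$
We need only the following consequences of the source paper's convergence assumptions.

**Convergence Assumption 1** $\max_{i\le N}\mathbb E\,\mathbb D_2(\hat{\mathcal Y}_i,\mathcal Y_i)^2=o(N^{-1})$.

**Convergence Assumption 2** *For every $k$:*

1. $\sup_x|\hat p^k(a|x)-p(a|x)|=o_P(1)$.
2. $\|\hat m_a^k-\tilde m_a^k\|_2=O_P(N^{-1/2})$.
3. $N_k\ge c_1N$ *for a constant $c_1>0$.*

**Theorem 1** *Let $a$ be interior to $\mathcal A$. Assume the causal assumptions, (M), and the convergence assumptions. Let $s\mapsto p(s|x)$ and $s\mapsto m_s(x)\in H$ be $\mathcal C^2$ on $\mathcal A$, with derivatives of orders $0,1,2$ bounded uniformly in $(s,x)$. Suppose that*
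$$h\to0,\quad Nh\to\infty,\quad Nh^5=O(1),\quad \rho_m=o_P(1),\quad \rho_m\rho_p=o_P((Nh)^{-1/2}).$$
*Define*
$$B_a=\Big(\int u^2K(u)\,du\Big)\,\mathbb E\left[\frac{\partial_am_a(X)\,\partial_ap(a|X)}{p(a|X)}+\frac12\partial_{aa}^2m_a(X)\right].$$
*Then, in $H$,*
$$\sqrt{Nh}\,(\hat\Delta_a-\Delta_a)=\sqrt{Nh}\,(\mathbb P_N\varphi-\Delta_a)+o_P(1),\tag{2}$$
$$\sqrt{Nh}\,(\hat\Delta_a-\Delta_a-h^2B_a)=\sqrt{Nh}\,(\mathbb P_N-\mathbb E)\varphi+o_P(1).\tag{3}$$
*At every regular $a$, and hence at almost every $a$, the left side of (3) converges weakly in $H$ to a centred Gaussian process $G$ with*
$$\mathbb E\langle G,f\rangle^2=\Big(\int K^2\Big)\,\mathbb E\left[\frac{\operatorname{Var}(\langle Z,f\rangle\mid A=a,X)}{p(a|X)}\right],\qquad f\in H.\tag{4}$$

The proof is in Appendix C. The source paper's rate conditions imply ours, since it uses larger norms and requires a product of order $o(N^{-1/2})$. We do not use third derivatives, smoothness in the quantile argument, smoothness of $\mathbb E[\|Z\|\mid A,X]$, or uniform consistency of $\tilde m_a^k$.

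Note that (3) also holds at irregular levels. There the estimator has a Gaussian limit exactly when the sum on the right of (3) has one.

For the usual kernels, including all those listed in the source paper, (M) can be weakened to finite variance. Appendix D gives the details.

**Corollary 1** *If $(1+|u|)K(u)$ is bounded and (M) is replaced by $\mathbb E\|Z\|^2<\infty$, all conclusions of Theorem 1 still hold for almost every $a$.*

## 6 COUNTEREXAMPLES

**Settings** Let $A$ be uniform on $[-1,1]$, and let $A$, $X$ and the family of potential outcomes be independent. Take $a=0$, $K=\frac12\mathbf 1_{[-1,1]}$, $h=N^{-1/5}$, $\hat{\mathcal Y}=\mathcal Y$ and $\hat m=\tilde m=m$. Let $\sigma$ be a fair random sign.

In both examples $m_s(x)$ depends on neither $s$ nor $x$. Hence $B_0=0$ and
$$T_N:=\sqrt{Nh}\,(\mathbb P_N\varphi-\Delta_0)=(Nh)^{-1/2}\sum_i\mathbf 1\{|A_i|\le h\}(Z_i-\Delta_0).$$
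Both examples satisfy every printed hypothesis of the source theorem.

**Exceptional levels exist** Let $j(s)=1$ if $2^{-l-1}<|s|\le2^{-l}$ for some even $l\ge0$, and let $j(s)=2$ otherwise. Take $\hat p=p$ and
$$Z(s)(t)=13t+\sigma\cos(2\pi j(s)t).$$
Since $13>4\pi$, this is a bounded quantile function. Its mean is $13t$, and its squared norm is the constant $169/3+1/2$. The left side of (3) equals $T_N$, and
$$\langle T_N,2\cos(2\pi\,\cdot)\rangle=(Nh)^{-1/2}\sum_i\sigma_i\mathbf 1\{|A_i|\le h,\ j(A_i)=1\}.$$
For $N=32^l$ we have $h=2^{-l}$, and this sum has variance $2/3$ for even $l$ and $1/3$ for odd $l$. Its summands tend to zero uniformly. The two subsequences therefore converge to $\mathcal N(0,2/3)$ and $\mathcal N(0,1/3)$, so $T_N$ has no weak limit.

**A first moment is not enough** For $s\ne0$, let $\mathcal Y(s)$ be the point mass at $\sigma|s|^{-1/4}$ with probability $|s|^{1/4}$, independently of $\sigma$, and at $0$ otherwise. Let $\mathcal Y(0)$ be the point mass at $\sigma$. Then $m_s=0$ and $\mathbb E\|Z(s)\|=1$ for every $s$, and every barycenter exists.

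For $s\ne0$, the second and third absolute moments are $|s|^{-1/4}$ and $|s|^{-1/2}$. Thus $h^{1/8}T_N$ has variance $4/3$, and the third absolute moments of its summands add up to $2N^{-3/8}$. By Lyapunov's theorem, $h^{1/8}T_N\Rightarrow\mathcal N(0,4/3)$.

Now take $\hat p=p/(1+h^{1/8})$, which is allowed because $\rho_m=0$. The remainder in (2) is exactly $h^{1/8}T_N$, so (2) fails. The normalized estimator $(1+h^{1/8})T_N$ is not even tight.

The level must also be interior. If $\mathcal Y(s)$ is the point mass at $s+2$ and $a=1$, then $\mathbb E\varphi-\Delta_1=-h/4$, which is not of order $h^2$.

## 7 CONCLUSION

The limit theory of Dist-DML reduces to two replacements. The fitted quantities are replaced by their targets, and the outcome at the observed treatment is replaced by the outcome at the target level. One variance inequality justifies both. What remains is a kernel weight multiplying a fixed square-integrable random function, and dominated convergence handles that sum.

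## REFERENCES

- Anonymous. Causal inference on distributional outcomes under continuous treatments. Manuscript under double-blind review, n.d.
- Satarupa Bhattacharjee, Bing Li, Xiao Wu, and Lingzhou Xue. Doubly robust estimation of causal effects for random object outcomes with continuous treatments. arXiv:2506.22754, 2025.
- Victor Chernozhukov, Denis Chetverikov, Mert Demirer, Esther Duflo, Christian Hansen, Whitney Newey, and James Robins. Double/debiased machine learning for treatment and structural parameters. Econometrics Journal, 21(1), 2018.
- Kyle Colangelo and Ying-Ying Lee. Double debiased machine learning nonparametric inference with continuous treatments. arXiv:2004.03036, 2020.
- Luc Devroye. On the almost everywhere convergence of nonparametric regression function estimates. Annals of Statistics, 9(6):1310–1319, 1981.
- Włodzimierz Greblicki, Adam Krzyżak, and Mirosław Pawlak. Distribution-free pointwise consistency of kernel regression estimate. Annals of Statistics, 12(4):1570–1575, 1984.
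- Olav Kallenberg. Foundations of Modern Probability, second edition. Springer, 2002.
- N. P. Kandelaki and V. V. Sazonov. On the central limit theorem for random elements with values in a Hilbert space. Teoriya Veroyatnostei i ee Primeneniya, 9(1):43–52, 1964.
- Edward H. Kennedy. Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469, 2022.
- Sylvia Klosin. Automatic double machine learning for continuous treatment effects. arXiv:2104.10334, 2021.
- Cheuk Hang Leung, Yijun Li, and Qi Wu. Distribution-valued causal machine learning: implications of credit on spending patterns. arXiv:2509.03063, 2025.
- Zhenhua Lin, Dehan Kong, and Linbo Wang. Causal inference on distribution functions. arXiv:2101.01599, 2021.
- Aad W. van der Vaart. Asymptotic Statistics. Cambridge University Press, 1998.
- Cédric Villani. Topics in Optimal Transportation. American Mathematical Society, 2003.

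## A PROOF OF PROPOSITION 1

The mean $q=\mathbb EZ(a)\in H$ is nondecreasing with values in $\mathcal I$, so it agrees almost everywhere with a quantile function. By (1),
$$\mathbb E\,\mathbb D_2(\mathcal Y(a),v)^2=\mathbb E\|Z(a)-q\|^2+\|q-v^{-1}\|^2.$$
Hence $\Delta_a=q=\mathbb E\,\mathbb E[Z(a)\mid X]=\mathbb E\,m_a(X)$. ∎

## B PROOF OF PROPOSITION 2

Fix $z$. Let $y$ range over a countable dense subset of the square-integrable $H$-valued functions of $(X,\omega)$. By Lebesgue's differentiation theorem, for almost every $a$ and all such $y$, the average of $\mathbb E\|Z_s-y\|^2$ over $|s-a|\le\delta$ tends to $\mathbb E\|Z_a-y\|^2$. At such an $a$,
$$\limsup_{\delta\downarrow0}\frac1{2\delta}\int_{a-\delta}^{a+\delta}\mathbb E\|Z_s-Z_a\|^2ds\le4\,\mathbb E\|Z_a-y\|^2.$$
The right side can be made arbitrarily small. ∎

## C PROOF OF THEOREM 1

Assume $h\le1$, and write
$$W=\frac{K_h(A-a)}{p(a|X)},\qquad U=W\{Z-m_a(X)\},\qquad\text{so that }\varphi=m_a(X)+U.$$
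We start with two lemmas.

**Lemma 1** *Given a $\sigma$-field $\mathcal T$, let $D_1,\dots,D_n$ be i.i.d. copies of an $H$-valued $D$, where $n\ge c_1N$. If $\sqrt{Nh}\,\|\mathbb E[D|\mathcal T]\|$ and $h\,\mathbb E[\|D\|^2|\mathcal T]$ are $o_P(1)$, then $\sqrt{Nh}\,n^{-1}\sum_iD_i=o_P(1)$.*

**Proof** The centred summands are conditionally orthogonal, so
$$Nh\,\mathbb E\Big[\big\|\tfrac1n\textstyle\sum_iD_i\big\|^2\Bigm|\mathcal T\Big]\le Nh\,\|\mathbb E[D|\mathcal T]\|^2+c_1^{-1}h\,\mathbb E[\|D\|^2|\mathcal T].$$
Apply Markov's inequality conditionally, and then bounded convergence to the conditional probabilities. ∎

**Lemma 2** *We have $\mathbb EU=h^2B_a+o(h^2)$ and*
$$|\mathbb E[W|X]-1|+\|\mathbb E[U|X]\|\lesssim h^2,\qquad h\,\mathbb E[W^2|X]+h\,\mathbb E\|U\|^2\lesssim1.$$

**Proof** Let $g(s)$ be either $p(s|x)$ or $p(s|x)\{m_s(x)-m_a(x)\}$, extended by zero outside $\mathcal A$. Then $\int K(u)g(a+hu)\,du/p(a|x)$ equals $\mathbb E[W|X=x]$ or $\mathbb E[U|X=x]$, respectively. By symmetry of $K$,
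$$\int K(u)g(a+hu)\,du-g(a)=\frac{h^2}2\int u^2K(u)\,\frac{g(a+hu)-2g(a)+g(a-hu)}{(hu)^2}\,du.$$
Let $b=\operatorname{dist}(a,\partial\mathcal A)$. The quotient is bounded by $\sup_{\mathcal A}\|g''\|$ when $|hu|<b$, and by $4b^{-2}\sup\|g\|$ otherwise. This proves the $h^2$ bounds.

As $h\to0$, the quotient tends to $g''(a)$. For the second choice of $g$, we have $g(a)=0$ and $g''(a)=2\,\partial_ap\,\partial_am_a+p\,\partial_{aa}^2m_a$. Dominated convergence in $(u,x)$ gives the formula for $\mathbb EU$.

The second-moment bounds follow from $c\le p\lesssim1$ on $\mathcal A$, the bound on $m_a$, (M), and $h\int K_h^2=\int K^2$. ∎

**Step 1: replacing the fitted quantities.** Fix a fold $k$, and let $\mathcal T$ be generated by its training data and fitted functions. Put
$$e=\hat m_a^k-m_a,\qquad r=\frac{p(a|\cdot)}{\hat p^k(a|\cdot)}-1.$$
Overlap and the convergence and rate assumptions give
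$$\sup|r|+\|e\|_2=o_P(1),\qquad\sqrt{Nh}\,\|r\|_2\|e\|_2=o_P(1).$$
We may therefore work on the $\mathcal T$-measurable event $\sup|r|+\|e\|_2\le1$. With $r$ and $e$ evaluated at $X$, the summand of $\hat\Delta_a$ is exactly
$$\varphi+D+(1+r)W(\hat Z-Z),\qquad D=rU+(1+r)(1-W)e-re.\tag{5}$$
The fold is independent of $\mathcal T$. Conditioning also on $X$ and using Lemma 2, we obtain
$$\sqrt{Nh}\,\|\mathbb E[D|\mathcal T]\|\lesssim\sqrt{Nh^5}\,(\|r\|_2+\|e\|_2)+\sqrt{Nh}\,\|r\|_2\|e\|_2=o_P(1),$$
$$h\,\mathbb E[\|D\|^2|\mathcal T]\lesssim\sup|r|^2+\|e\|_2^2=o_P(1).$$
By Lemma 1, the fold average of $D$ is $o_P((Nh)^{-1/2})$.

The last term in (5) has norm at most $2|W|\,\|\hat Z-Z\|$. By Cauchy–Schwarz, (1) and Convergence Assumption 1,
$$\sqrt{Nh}\,\mathbb E\big[|W_i|\,\|\hat Z_i-Z_i\|\big]\le(h\,\mathbb EW^2)^{1/2}\big(N\,\mathbb E\|\hat Z_i-Z_i\|^2\big)^{1/2}\to0$$
uniformly in $i$. Its fold average is thus also $o_P((Nh)^{-1/2})$.

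There are at most $1/c_1$ folds, so (2) follows. Proposition 1 and Lemma 2 give $\mathbb E\varphi=\Delta_a+h^2B_a+o(h^2)$. Since $Nh^5=O(1)$, (3) follows too.

**Step 2: freezing the treatment.** Let $a$ be regular, with $z$ as in Definition 1. By (3), only the law of $(\mathbb P_N-\mathbb E)\varphi$ now matters, so we may take $Z=Z_A$. Then
$$\varphi=K_h(A-a)V+R,\qquad V=\frac{Z_a-m_a(X)}{p(a|X)},\qquad R=m_a(X)+W(Z_A-Z_a).$$
The variable $V$ is a square-integrable function of $(X,\omega)$ that does not depend on $N$, and $\mathbb E[V|A,X]=0$.

Put $\gamma(s)=\mathbb E\|Z_s-Z_a\|^2$ on $\mathcal A$ and $\gamma=0$ elsewhere. Given $(X,\omega)$, the treatment has the bounded density $p(\cdot|X)$. Hence
$$h\,\mathbb E\|R\|^2\lesssim h+\int K(u)^2\gamma(a+hu)\,du\to0.\tag{6}$$
To see the limit, bound the integral, for any $L>0$, by
$$L\int_{-L}^L\gamma(a+hu)\,du+(\sup\gamma)\int K(u)^2\,\mathbf 1\{|u|>L\text{ or }K(u)^2>L\}\,du.$$
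The first term tends to zero by regularity. The second is small for large $L$, since $\gamma$ is bounded by (M).

Lemma 1, applied to $R-\mathbb ER$, now gives
$$\sqrt{Nh}\,(\mathbb P_N-\mathbb E)\varphi=S_N+o_P(1),\qquad S_N=\frac1{\sqrt N}\sum_i\xi_i,\qquad\xi=\sqrt h\,K_h(A-a)V,$$
where the $\xi_i$ are i.i.d. and centred.

**Step 3: the Gaussian limit.** The variable $\{p(a|X)\int K^2\}^{1/2}V$ is centred and square-integrable, so its covariance operator has finite trace. Let $G$ be the centred Gaussian element of $H$ with that covariance, which is (4).

Substitute $A=a+hu$ and use dominated convergence, with a multiple of $K(u)^2\|V\|^2$ as the bound. For every continuous quadratic form $\psi$ on $H$,
$$\mathbb E\psi(S_N)=\mathbb E\psi(\xi)=\mathbb E\int K(u)^2\psi(V)\,p(a+hu|X)\,du\to\mathbb E\psi(G).\tag{7}$$
Since $Nh\to\infty$, the same argument gives, for every $\eta>0$,
$$\mathbb E\big[\|\xi\|^2\mathbf 1\{\|\xi\|>\eta\sqrt N\}\big]\lesssim\mathbb E\int K(u)^2\|V\|^2\,\mathbf 1\{|K(u)|\,\|V\|>\eta\sqrt{Nh}\}\,du\to0.\tag{8}$$

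Let $\Pi_d$ project onto the first $d$ vectors of an orthonormal basis of $H$. In $\mathbb R^d$, row sums of independent centred vectors converge to a centred normal law if their covariances converge and Lindeberg's condition holds (van der Vaart, 1998, Proposition 2.27). Thus (7) and (8) give $\Pi_dS_N\Rightarrow\Pi_dG$.

For a bounded 1-Lipschitz function $F$ on $H$, this convergence and (7) with $\psi(v)=\|v-\Pi_dv\|^2$ yield
$$\limsup_N|\mathbb EF(S_N)-\mathbb EF(G)|\le2\big(\mathbb E\|G-\Pi_dG\|^2\big)^{1/2}.$$
The right side tends to zero as $d\to\infty$. Hence $S_N\Rightarrow G$, and Slutsky's lemma completes the proof. ∎

## D PROOF OF COROLLARY 1

Overlap makes $\mathcal A$ bounded and gives $\int_{\mathcal A}\mathbb E\|Z_s\|^2ds\le c^{-1}\mathbb E\|Z\|^2<\infty$. The argument of Appendix B therefore shows that almost every $a$ is regular and satisfies $\mathbb E\|Z_a\|^2<\infty$.

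At such an $a$, the only remaining uses of (M) are the limit (6) and the bound $h\,\mathbb E\|U\|^2\lesssim1$. Because $\gamma$ is integrable and $a$ is regular, the function $\Gamma(\delta)=\delta^{-1}\int_{|s-a|\le\delta}\gamma(s)\,ds$ is bounded and tends to zero as $\delta\downarrow0$. Splitting the integral at $|u|=2^j$ gives
$$\int K(u)^2\gamma(a+hu)\,du\lesssim\sum_{j\ge0}2^{-j}\,\Gamma(2^jh)\to0,$$
which is (6). Finally, $U=K_h(A-a)V+R-m_a(X)$, so
$$h\,\mathbb E\|U\|^2\lesssim\mathbb E\|V\|^2+h\,\mathbb E\|R\|^2+h\lesssim1.\qquad∎$$
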